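# When Market Efficiency Forces Power-Law Tails: A Rank-Based Fundamental Theorem for Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value analyses of market efficiency standardize the margins, although the martingale property depends on them. We determine what efficiency implies in this setting. We consider one integrable return series and finitely many explanatory series, jointly stationary with continuous margins, whose rank transform is regularly varying with tail measure $\nu$. If the centred returns are martingale differences with moment index $\alpha\in(1,\infty)$, then $1/\alpha$ is a root of an explicit analytic system computed from $\nu$. If this root has order at most two and is alone on its vertical line, both tails of the returns must be regularly varying. This condition is also necessary for regular variation to be forced. We then find, for every $\nu$, the exact set of moment indices in $[1,\infty]$ that efficiency allows. This set is empty if and only if there is an *ordinal arbitrage*: a single bounded function of past ranks which, at all sufficiently high thresholds, is positively correlated with the next return in every market with tail measure $\nu$, whatever its margins.

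*Keywords:* directional tail dependence, martingale differences, Mercerian theorem, regular variation, tail measure

## 1 Introduction

Market efficiency, in its basic statistical form, says that past information does not change the expected return of an asset (Fama, 1970). A second familiar property of returns is that their tails are close to power laws (Cont, 2001). The two are normally studied apart. When power laws are derived rather than assumed, they usually come from a dynamic model. For example, Kesten (1973) and Goldie (1991) obtain them for stochastic recurrence equations, and Lux and Sornette (2002) apply this mechanism to rational bubbles.

Extreme value theory describes how large returns follow one another without such a model. After the margins are standardized, the dependence is summarized by a tail process (Basrak and Segers, 2009) or a tail measure. Dombry et al. (2018) and Janssen (2019) show that every such object is realized by a stationary series. Jiang et al. (2024) bring this framework to market efficiency. Their directional tail dependence (DTD) compares the extreme gains and extreme losses that follow an extreme signal. Their Efficient Tail Hypothesis (ETH) states that it vanishes, and they reject the ETH for China's futures market. Other directional measures are proposed by Garcin and Nicolas (2026) and Das and Liu (2026).

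However, marginal transformations do not preserve the martingale property, and this leaves two questions. If a market is efficient, what does its standardized extremal dependence say about the margins that were removed? And which forms of extremal dependence contradict efficiency whatever the margins are?

We answer both for one target asset whose ranks, jointly with those of the explanatory series, are regularly varying. Theorem 3.1 gives a necessary and sufficient condition under which efficiency forces regularly varying returns with a given index in $(1,\infty)$. Thus, for martingale differences, the dependence part of the usual domain of attraction assumption can imply the marginal part. Theorem 3.2 finds all moment indices that are compatible with efficiency, assuming only a finite mean. Theorem 3.3 shows that if there are none, one rank-based trading rule has positive expected excess profit for all integrable margins.

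The closest precedents for Theorem 3.1 are the Mercerian theorems of Drasin and Shea (1976) and Jordan (1974); see Bingham et al. (1987, Chapter 5) and, for systems of kernels, Bingham and Inoue (2000). We borrow the use of Pólya peaks (Drasin and Shea, 1972) and the transform of Carleman (1944), and our bound on the order of the root parallels Jordan's condition. Here there are two unknown functions, the kernels are arbitrary measures, and the convolution equations hold only in the limit. Theorem 3.3 is modelled on the fundamental theorem of asset pricing (Dalang et al., 1990). Its notion of arbitrage is the expectation dependence of Wright (1987). Related algebraic and finite-dimensional alternatives are due to Einsiedler et al. (2003) and McLennan (2002).

Section 2 reviews tail measures, and Section 3 states the results. Section 4 applies them to momentum and contrarian effects, and Section 5 concludes. Proofs are in Appendix A.

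## 2 Extreme-value background

**Definition 2.1 (Market).** A *market* is a strictly stationary series $(R_t,\mathbf S_t)\in\mathbb R\times\mathbb R^{p-1}$, $p\ge1$, with continuous univariate distribution functions and $\mathbb E|R_0|<\infty$. It is *efficient* if $\mathbb E[R_t\mid (R_s,\mathbf S_s),\,s<t]=\mathbb ER_0$.

Here $R_t$ is the return of the target asset, and $\mathbf S_t$ holds the explanatory series, such as other returns. The *rank process* $\mathbf Z_t\in\mathbb R^p$ is obtained by applying to each coordinate its distribution function, followed by the quantile function of the law
$$\mathbb P\{Z>z\}=\mathbb P\{Z<-z\}=1/(2+z),\qquad z\ge0 .$$
Let $Y_t$ be its first coordinate. Then $R_t-\mathbb ER_0=g(Y_t)$ for a strictly increasing quantile function $g$. Put $G(u)=g(u)-g(-u)$. The *moment index* is $\alpha=\sup\{a:\mathbb E|R_0|^a<\infty\}\in[1,\infty]$, and
$$\gamma:=1/\alpha=\limsup_{u\to\infty}\frac{\log G(u)}{\log u}.\tag{1}$$
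Indeed, $G(u)=O(u^\beta)$ gives finite moments of all orders below $1/\beta$, while $\mathbb E|R_0|^a<\infty$ gives $G(u)^a=o(u)$.

**Definition 2.2 (Balanced tail measure).** A *balanced tail measure* is a shift-invariant measure $\nu$ on $(\mathbb R^p)^{\mathbb Z}\setminus\{0\}$ such that $\nu(sB)=\nu(B)/s$ for $s>0$, and $\nu\{x_{0,i}>1\}=\nu\{x_{0,i}<-1\}=1$ for all $i$. A market *has tail measure* $\nu$ if, as $s\to\infty$,
$$s\,\mathbb Ef(\mathbf Z_1/s,\dots,\mathbf Z_m/s)\to\int f(x_1,\dots,x_m)\,d\nu$$
for every $m$ and every bounded continuous $f$ vanishing near the origin.

Such a measure exists whenever the rank process is regularly varying (Kulik and Soulier, 2020, Chapter 5). This assumption places no restriction on $g$. The map $z\mapsto\operatorname{sign}(z)|z|^{1/2}$ converts our scale to the index-two scale of Jiang et al. (2024).

Write $Y=Y_0$ and $X=(\mathbf Z_{-1},\mathbf Z_{-2},\dots)$, and let $|\cdot|$ be the maximum norm. The past $X$ lies in the separable Banach space $\mathcal X$ of sequences with $2^{-t}|x_{-t}|\to0$, normed by $\|x\|=\sup_{t\ge1}2^{-t}|x_{-t}|$. A union bound gives
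$$s\,\mathbb P\Big\{\sup_{t>L}2^{-t}|\mathbf Z_{-t}|>\varepsilon s\Big\}\le 2p\,2^{-L}/\varepsilon,$$
and the same bound holds for $\nu$. Truncation and the portmanteau theorem (Hult and Lindskog, 2006) therefore give
$$s\,\mathbb Ef(X/s,Y/s)\to\int f(x,y)\,d\nu\tag{2}$$
for bounded, $\nu$-a.e. continuous $f$ on $\mathcal X\times\mathbb R$ that vanish near the origin. By homogeneity, there is a finite measure $Q$ on pairs $(W,\Theta)$ with $\|W\|=1$ such that
$$\int_{x\ne0}f(x,y)\,d\nu=\int_0^\infty \mathbb E_Q f(rW,r\Theta)\,r^{-2}dr.\tag{3}$$
Thus $W$ is the shape of an extreme past, and $\Theta$ is the relative size of the next standardized return. Writing $a^\pm=\max(\pm a,0)$, we have $\mathbb E_Q\Theta^\pm\le1$.

## 3 Methodology

### 3.1 Conditional tail moments

For complex $z$ with $0\le\operatorname{Re}z\le1$, define
$$M_z^\pm=\mathbb E_Q\big[|\Theta|^z\,\mathbf 1\{\pm\Theta>0\}\mid W\big].$$
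These are $L^1(Q)$-valued functions of $z$, continuous on the strip and analytic in its interior. The DTD from the upper tail of $Z_{-t,i}$ to $Y$ is
$$\lambda=\mathbb E_Q\big[(W_{-t,i}^+)^{1/2}(M^+_{1/2}-M^-_{1/2})\big].$$
The ETH therefore examines these functions at the single point $z=1/2$.

For Borel subsets $A,B$ of the unit sphere of $\mathcal X$, put
$$m_A^\pm(z)=\mathbb E_Q[\mathbf 1_A(W)M_z^\pm],\qquad D_{A,B}=m_A^+m_B^--m_A^-m_B^+ .$$
We omit the subscript when $A$ is the whole sphere.

**Definition 3.1 (Roots and rigidity).** A *root* of $\nu$ is a point $z$, with $0<\operatorname{Re}z<1$, at which $M_z^+$ and $M_z^-$ are linearly dependent. Equivalently, it is a common zero of the $D_{A,B}$. Its *order* is the smallest order of vanishing among these functions. A real root is *rigid* if its order is at most two and no other root has the same real part. The measure $\nu$ is *degenerate* if every point of the open strip is a root.

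The roots of a nondegenerate measure are isolated. Degeneracy holds, for example, when $\Theta$ is conditionally symmetric given $W$.

### 3.2 Power laws forced by efficiency

**Theorem 3.1.** *Let $\nu$ be a balanced tail measure, let $1<\alpha<\infty$, and put $\gamma=1/\alpha$.*

*(a) Suppose that $\nu$ is nondegenerate and that an efficient market has tail measure $\nu$ and moment index $\alpha$. Then $\gamma$ is a root, and $g(u)/|g(-u)|$ stays bounded away from $0$ and $\infty$ as $u\to\infty$. Moreover, for each $\varepsilon>0$ there is a $K$ such that*
$$K^{-1}v^{\gamma-\varepsilon}\le G(uv)/G(u)\le Kv^{\gamma+\varepsilon},\qquad u,v\ge1.\tag{4}$$
*In particular, $\log\mathbb P\{\pm R_0>x\}/\log x\to-\alpha$.*

*(b) If $\gamma$ is a rigid root, then every efficient market with tail measure $\nu$ and moment index $\alpha$ satisfies, for all $v>0$ and as $x\to\infty$,*
$$\frac{\mathbb P\{R_0>vx\}}{\mathbb P\{R_0>x\}}\to v^{-\alpha},\qquad \frac{\mathbb P\{R_0<-x\}}{\mathbb P\{R_0>x\}}\to\Big(\frac{m^+(\gamma)}{m^-(\gamma)}\Big)^{\alpha}\in(0,\infty).$$

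*(c) If $\gamma$ is a root that is not rigid, then some ergodic efficient market with tail measure $\nu$ and moment index $\alpha$ has a tail that is not regularly varying.*

If the past affects only the scale of $\Theta$, then $\nu$ is degenerate. The next result can still apply, provided that gains and losses are of comparable size.

**Corollary 3.1.** *Let an efficient market have tail measure $\nu$ and moment index $\alpha\in(1,\infty)$, and suppose that $|g(-u)|/g(u)\to c\in(0,\infty)$. If $z\mapsto M_z^+-cM_z^-$ is not identically zero, then it vanishes at $\gamma=1/\alpha$, and (4) holds. If this zero has order at most two and is the only one with real part $\gamma$, then both tails are regularly varying with index $\alpha$.*

For $c=1$, the function is identically zero exactly when $\Theta$ is conditionally symmetric. This is the limiting form of the symmetry behind the sign-flip test of Jiang et al. (2024).

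### 3.3 Admissible moment indices

**Definition 3.2.** The set $\Gamma\subset[0,1]$ of *admissible exponents* of $\nu$ consists of the real roots, together with

- the point $0$, if $\operatorname{ess\,sup}M_0^++\operatorname{ess\,sup}M_0^-\le1$;
- the point $1$, if $\mathbb E_Q\max(M_1^+,M_1^-)\le1$.

The condition at $0$ says that the largest conditional probabilities of an extreme gain and of an extreme loss sum to at most one. The condition at $1$ says that no rule based on an extreme past correctly announces the sign of more than half of all extreme returns.

**Theorem 3.2.** *Let $\nu$ be a balanced tail measure and $\alpha\in[1,\infty]$. An efficient market with tail measure $\nu$ and moment index $\alpha$ exists if and only if $1/\alpha\in\Gamma$. It can then be chosen ergodic.*

At $\alpha=1$, a predictable move can be offset by a rare reversal that is much larger than the signal, as in the peso problem (Krasker, 1980). The inequality in Definition 3.2 says that the supply of such reversals is sufficient.

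Together, Theorems 3.1 and 3.2 give a criterion that needs no assumption on the margins beyond Definition 2.1.

**Corollary 3.2.** *Suppose that $\Gamma\neq\emptyset$. Every efficient market with tail measure $\nu$ has both tails regularly varying, with a common index in $(1,\infty)$, if and only if every point of $\Gamma$ is a rigid root.*

### 3.4 Ordinal arbitrage

**Definition 3.3.** An *ordinal arbitrage* for $\nu$ is a bounded continuous function $H:\mathcal X\to\mathbb R$, vanishing near the origin, with the following property. For every market with tail measure $\nu$ there is an $s_0$, depending only on the law of its rank process, such that
$$\operatorname{Cov}\big(H(X/s),\mathbf 1\{Y>u\}\big)>0\qquad\text{for all }s\ge s_0\text{ and }u\in\mathbb R.\tag{5}$$

The position $H(X/s)$ uses past ranks only, and is opened only after extreme events. Integrating (5) against $dg(u)$ gives
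$$\mathbb E[H(X/s)(R_0-\mathbb ER_0)]>0$$
for every integrable choice of margins. The word arbitrage thus refers to expected profit without trading costs, and not to riskless profit.

**Theorem 3.3.** *For every balanced tail measure $\nu$, exactly one of the following holds:*

*(i) some efficient market has tail measure $\nu$;*

*(ii) there is an ordinal arbitrage for $\nu$.*

*The second alternative holds if and only if $\Gamma=\emptyset$.*

## 4 Application to momentum and contrarian effects

Let $p=1$, and let $V\ne0$ be a random variable with $\mathbb E|V|<1$. Let clusters start at each time at $\pm r$, with intensity $(1-\mathbb E|V|)r^{-2}dr$ for each sign. They then evolve by $x_{t+1}=V_{t+1}x_t$, where the $V_t$ are independent copies of $V$. This defines a balanced tail measure.

Put $a_\pm(z)=\mathbb E[|V|^z;\pm V>0]$. Then $(M_z^+,M_z^-)$ equals $|W_{-1}|^z(a_+,a_-)$ after a gain and $|W_{-1}|^z(a_-,a_+)$ after a loss. The roots are therefore the zeros of $a_+^2-a_-^2$, with the same orders. For $j=0,1$, the point $j$ belongs to $\Gamma$ exactly when $\max\{a_+(j),a_-(j)\}\le1/2$. The one-step DTD is $\lambda=a_+(1/2)-a_-(1/2)$.

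**A forced cubic law.** Let $V=0.1$ with probability $3/4$, and otherwise let $V$ be uniform on $(-6.4,0)$. Then $\mathbb E|V|=0.875$, $a_+(0)=0.75$ and $a_-(1)=0.8$, so neither endpoint is admissible. The roots solve
$$3(1+z)=\pm64^z .$$
The only real root is $1/3$, and it is simple. It is rigid, because $3|1+z|>4=|64^z|$ at every other point of its vertical line.

Efficient markets with this extremal dependence therefore exist, and all of them have equivalent, regularly varying tails of index exactly three. Yet $\lambda=-7/(12\sqrt{10})\approx-0.18$. This contrarian effect is stronger than the largest estimate, $0.145$, tabulated by Jiang et al. (2024). A nonzero DTD of that size does not by itself refute efficiency.

**A lattice case.** Replace the uniform reversal by the constant $-2.7$. Again $\Gamma=\{1/3\}$, but the roots now solve $27^z=\pm3$, so $1/3$ is not rigid. Every efficient market with this tail measure has $\log\mathbb P\{\pm R_0>x\}/\log x\to-3$, but some do not have regularly varying tails.

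**Pure momentum.** Let $V=a\in(0,1)$ be constant. If $a\le1/2$, then $\Gamma=\{1\}$. An efficient market exists, but it has no moment of order above one. If $a>1/2$, then $\Gamma=\emptyset$ and there is an ordinal arbitrage.

## 5 Conclusion

Under efficiency, margins and extremal dependence cannot be specified separately. The tail measure of the ranks determines the possible moment indices, and at rigid roots it forces regular variation and fixes the balance between the tails. When no index is possible, a rank-based rule detects the inefficiency for all margins at once.

The necessary conditions and the arbitrage apply to each asset of a larger market in turn. Our constructions make only the target asset efficient, and we have not treated simultaneous constructions for several assets. Inference for the roots is also left open. It would give a rank-based estimate of the tail index, which could be compared with a marginal estimate to test efficiency.

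## A Proofs

### A.1 Preliminary lemmas

Write $g_s(v)=g(sv)/G(s)$. Since $\mathbb Eg(Y)=0$, for large $u$ we have $g(-u)<0<g(u)$, and hence $|g|\le G(u)$ on $[-u,u]$.

**Lemma A.1.** *Let an efficient market have tail measure $\nu$. Suppose that $s_n\to\infty$ and $G(s_nv)\le Kv^\beta G(s_n)$ for $v\ge1$, with $\beta<1$. Along a subsequence, $g_{s_n}$ converges to a nondecreasing function $\varphi$ at its continuity points, where*
$$v\varphi(v)\ge0\ \text{ for all }v,\qquad \varphi(v)-\varphi(-v)\ge1\ \text{ for }v>1.\tag{A.1}$$
*If $\varphi$ is continuous at $0$, then for every bounded measurable $h$,*
$$\mathbb E_Q[h(W)\varphi(r\Theta)]=0\quad\text{for a.e. }r>0.\tag{A.2}$$

*Proof.* The first claim is Helly's theorem. Let $H$ be bounded and continuous, and vanish near the origin. Efficiency gives
$$s_n\mathbb E[H(X/s_n)g_{s_n}(Y/s_n)]=0.$$
The growth bound gives, for $b\ge1$,
$$s_n\mathbb E\big[|g_{s_n}(Y/s_n)|;\,|Y|>bs_n\big]\le 2Kb^{\beta-1}/(1-\beta).\tag{A.3}$$
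Monotone functions converge continuously at the continuity points of their limit, and $\nu\{y=v\}=0$ for $v\ne0$. Hence (2) gives $\int H(x)\varphi(y)\,d\nu=0$. This extends to bounded measurable $H$ vanishing near the origin, and (3) yields (A.2). ∎

**Lemma A.2.** *Let $\beta\in(0,1)$. Suppose that a nondecreasing $\varphi$ satisfies (A.1), (A.2) and*
$$|\varphi(v)|\le K_\varepsilon|v|^\beta e^{\varepsilon|\log|v||}\quad\text{for every }\varepsilon>0.\tag{A.4}$$
*Then $\beta$ is a root.*

*Proof.* Otherwise there is a bounded $h$ with $\pm\mathbb E_Q[hM_\beta^\pm]>0$. Put $b(r)=r^{-\beta}e^{-2\varepsilon|\log r|}$, and integrate (A.2) against $b(r)\,dr/r$. For small $\varepsilon$, Fubini's theorem applies by (A.4), and gives
$$0=\sum_\pm\int_0^\infty\varphi(\pm v)\,\mathbb E_Q\big[h(W)\,b(v/|\Theta|);\,\pm\Theta>0\big]\frac{dv}{v}.$$
The ratio $b(v/\theta)/b(v)$ lies between $\theta^{\beta-2\varepsilon}$ and $\theta^{\beta+2\varepsilon}$. The two expectations, divided by $b(v)$, therefore converge to $\mathbb E_Q[hM_\beta^\pm]$ as $\varepsilon\to0$, uniformly in $v$. For small $\varepsilon$, the right side is then positive by (A.1), a contradiction. ∎

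From now on, let $k(r)=\min\{1,(r-1)^+\}$.

**Lemma A.3.** *Suppose that $1\notin\Gamma$. There are $\kappa\in(0,1)$ and a continuous function $h_1$ on the sphere, with values in $[-\kappa,1-\kappa]$ and $\pm\mathbb E_Q[h_1M_1^\pm]>0$, for which the following holds. Let $H:\mathcal X\to[-\kappa,1-\kappa]$ be measurable and equal to $h_1(x/\|x\|)$ for large $\|x\|$. For every rank process with tail measure $\nu$, there are $\delta,K>0$ with*
$$\pm\mathbb E[H(X/s);\,\pm Y>u]\ge\delta/u,\qquad s\ge1,\ u\ge Ks.$$

*Proof.* Approximating $\mathbf 1\{M_1^+>M_1^-\}$, choose a continuous $\chi$ with values in $[0,1]$, and then $\kappa$, such that
$$1-\mathbb E_Q[(1-\chi)M_1^-]<\kappa<\mathbb E_Q[\chi M_1^+].$$
Put $h_1=\chi-\kappa$. The signs of $\mathbb E_Q[h_1M_1^\pm]$ follow from $\mathbb E_QM_1^\pm\le1$.

Fix $\eta>0$. Write $k_u=k(\|X\|/(\eta u))$ and $\chi=\chi(X/\|X\|)$. When $u/s$ is large enough,
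$$k_u\chi-\kappa\le H(X/s)\le1-\kappa-k_u(1-\chi).$$
Let $u\to\infty$ and then $\eta\to0$. By (2) and (3), $u\,\mathbb E[k_u\chi;Y>u]$ tends to $\mathbb E_Q[\chi M_1^+]$, and $u\,\mathbb E[k_u(1-\chi);Y<-u]$ tends to $\mathbb E_Q[(1-\chi)M_1^-]$. Since $u\,\mathbb P\{\pm Y>u\}\le1$, the claim follows. ∎

### A.2 Proof of Theorem 3.1(a), (b) and Corollary 3.1

*Proof of (a).* There are real non-roots $\beta$ arbitrarily close to $\gamma$ on either side. For such a $\beta$, put $L(t)=\log G(e^t)-\beta t$. Since $G$ increases,
$$L(t)\le L(t')+\beta(t'-t),\qquad t\le t'.\tag{A.5}$$

First let $\beta>\gamma$, so that $L(t)\to-\infty$ by (1). Suppose that $d_n=L(t_n')-L(t_n)\to\infty$ for some $0\le t_n\le t_n'$. Then $t_n\to\infty$. Choose $\tau_n\ge t_n$ with $L(\tau_n)\ge\sup_{[t_n,\infty)}L-1$. By (A.5), $L\le L(\tau_n)+1$ on $[t_n-d_n/\beta,\infty)$. With $s_n=e^{\tau_n}$, this gives
$$G(s_nv)\le e\,v^\beta G(s_n),\qquad v\ge e^{-d_n/\beta}.$$
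Lemma A.1 produces a solution of (A.2) with $|\varphi(v)|\le e|v|^\beta$, contradicting Lemma A.2. The increases of $L$ on $[0,\infty)$ are therefore bounded, which is the upper bound in (4).

Next let $\beta<\gamma$, so that $\limsup_{t\to\infty} L(t)=\infty$. Suppose that $d_n=L(t_n)-L(t_n')\to\infty$ for some $0\le t_n\le t_n'$. Choose $\tau_n\in[0,t_n']$ with $L(\tau_n)\ge\sup_{[0,t_n']}L-1$. By (A.5), $t_n'-\tau_n\ge(d_n-1)/\beta\to\infty$. Hence $L(\tau_n)\to\infty$ and $\tau_n\to\infty$. With $s_n=e^{\tau_n}$, we again have $G(s_nv)\le e\,v^\beta G(s_n)$, now on intervals of $v$ that exhaust $(0,\infty)$. Lemma A.1 applies by the upper bound already proved, and Lemma A.2 is contradicted again. This proves (4).

By (4), every sequence $s_n\to\infty$ has a subsequence along which $g_{s_n}$ has a limit satisfying (A.1), (A.2) and (A.4) with $\beta=\gamma$. So $\gamma$ is a root.

Finally, suppose that $g(u_n)/G(u_n)\to0$ for some $u_n\to\infty$. Take $s_n=u_n/K_n$, where $K_n\to\infty$ so slowly that $s_n\to\infty$ and $K_ng(u_n)/G(u_n)\to0$. By (4), the resulting limit $\varphi$ vanishes on $(0,\infty)$. Nondegeneracy implies $Q\{\Theta<0\}>0$. Then $\mathbb E_Q\varphi(r\Theta)<0$ for large $r$ by (A.1), contradicting (A.2). The lower tail is treated in the same way. ∎

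*Proof of (b).* A measure with a rigid root is nondegenerate, so (a) applies. Let $\varphi$ be any subsequential limit of $g_s$, and put $f_\pm(t)=e^{-\gamma t}|\varphi(\pm e^t)|$. By (A.4), $f_\pm(t)=O(e^{\varepsilon|t|})$ for every $\varepsilon>0$. We show that $f_\pm$ are constant.

Define finite measures
$$\mu_A^\pm(du)=\mathbb E_Q\big[\mathbf 1_A(W)|\Theta|^\gamma;\ \pm\Theta>0,\ \log|\Theta|\in du\big].$$
They integrate $e^{2\delta|u|}$, where $2\delta=\min(\gamma,1-\gamma)$. Equation (A.2) reads
$$\int f_+(t+u)\,\mu_A^+(du)=\int f_-(t+u)\,\mu_A^-(du)\quad\text{for a.e. }t.$$
Convolutions commute, so either function can be eliminated from the equations for two sets $A$ and $B$. For $f=f_+$ and for $f=f_-$, we obtain
$$\int f(t+u)\,\Delta(du)=0\quad\text{a.e.},\qquad \Delta=\mu_A^+*\mu_B^--\mu_A^-*\mu_B^+.\tag{A.6}$$
Note that $\int e^{\zeta u}\Delta(du)=D_{A,B}(\gamma+\zeta)$.

The Carleman transform of $f$ is
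$$F(\zeta)=\int_0^\infty f(t)e^{-\zeta t}dt\quad(\operatorname{Re}\zeta>0),\qquad F(\zeta)=-\int_{-\infty}^0 f(t)e^{-\zeta t}dt\quad(\operatorname{Re}\zeta<0).$$
Multiply (A.6) by $e^{-\zeta t}$ and integrate over the corresponding half-line. For $0<|\operatorname{Re}\zeta|<\delta$, this gives
$$D_{A,B}(\gamma+\zeta)F(\zeta)=J(\zeta):=\int\!\!\int_0^u f(t)e^{\zeta(u-t)}\,dt\,\Delta(du).$$
Both $J(\zeta)$ and $D_{A,B}(\gamma+\zeta)$ are bounded and analytic on the whole strip $|\operatorname{Re}\zeta|<\delta$. We may choose $A,B$ separately at each point of the imaginary axis. By rigidity, $F$ therefore continues across the axis, with at most a double pole at $0$ and no other singularity.

Thus $F_0=F-a/\zeta-b/\zeta^2$ is entire for suitable $a,b$. It is the Carleman transform of $f(t)-a-bt$. It is bounded on $|\operatorname{Re}\zeta|\ge\delta/2$, and tends to zero as $\operatorname{Re}\zeta\to\infty$.

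It remains to bound $F_0$ near the axis. Fix $D(\zeta)=D_{A,B}(\gamma+\zeta)\not\equiv0$. On $|\operatorname{Re}\zeta|<\delta$, the function $F_0$ is the quotient of the bounded analytic functions
$$\frac{\zeta^2J-(a\zeta+b)D}{(1+\zeta)^2}\qquad\text{and}\qquad\frac{\zeta^2D}{(1+\zeta)^2}.$$
An analytic quotient of bounded analytic functions belongs to the Nevanlinna class (Duren, 1970, Theorem 2.1). Hence $\log^+|F_0|$ has a harmonic majorant on this strip. Map the strip onto a half-plane and apply Harnack's inequality to get
$$\log^+|F_0(\zeta)|\le Ce^{\pi|\operatorname{Im}\zeta|/(2\delta)},\qquad|\operatorname{Re}\zeta|\le\delta/2 .$$
The Phragmén–Lindelöf theorem for a strip of width $\delta$ allows any rate below $\pi/\delta$ in this exponent. So $F_0$ is bounded on the narrower strip, and $F_0=0$ by Liouville's theorem. Uniqueness of Laplace transforms gives $f(t)=a+bt$ a.e. Since $f\ge0$ on the whole line, $b=0$.

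By monotonicity, $\varphi(\pm v)=\pm c_\pm v^\gamma$ for all $v>0$. The normalization of $g_s$ gives $c_++c_-=1$, and (A.2) gives $c_+m^+(\gamma)=c_-m^-(\gamma)$. Both $m^\pm(\gamma)$ are positive by nondegeneracy. The limit is therefore unique, and $|g(\pm u)|$ are regularly varying with index $\gamma$ and ratio $c_-/c_+$. Inverting these quantile functions (Bingham et al., 1987, Theorem 1.5.12) proves (b). ∎

*Proof of Corollary 3.1.* Every limit in Lemma A.1 now also satisfies $c\varphi(r)+\varphi(-r)=0$ a.e. This is (A.2) for an additional value of $W$, at which $\Theta=1$ with probability $c/(1+c)$ and $\Theta=-1$ otherwise. Add this atom to $Q$. The roots of the enlarged system are the zeros of $M_z^+-cM_z^-$, with the same orders. The proofs of (a) and (b) use $Q$ only through (A.2) and $\mathbb E_Q(1+|\Theta|)<\infty$, so they apply unchanged. ∎

### A.3 Construction of efficient markets

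In this section, $g$ is a prescribed function, and $G$ and $g_s$ are defined from it as before.

**Proposition A.1.** *Let $g$ be continuous and strictly increasing, with $g(0)=0$ and $\int_1^\infty G(r)r^{-2}dr<\infty$. Assume one of the following.*

*(i) For $r\ge1$, the ratio $g(r)/|g(-r)|$ is bounded away from $0$ and $\infty$. For some $\beta<1$, we have $G(rv)\le Kv^\beta G(r)$ for $r,v\ge1$. Every sequence $r_j\to\infty$ has a subsequence along which $g_{r_j}$ converges pointwise to a continuous $\varphi$ with $\mathbb E_Q[\varphi(r\Theta)\mid W]=0$ for all $r>0$.*

*(ii) We have $\Theta\ge0$ a.e., and $g$ is bounded above and unbounded below; or the same holds with signs reversed.*

*(iii) For some $q\in(0,1)$, we have $M_0^+\le q$, $M_0^-\le1-q$, $g(\infty)=1-q$ and $g(-\infty)=-q$.*

*(iv) We have $1\in\Gamma$ and $g(v)=v/\log^2(e^3+|v|)$.*

*Then some ergodic efficient market has tail measure $\nu$ and satisfies*
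$$\mathbb P\{R_0>g(u)\}\sim\mathbb P\{R_0<g(-u)\}\sim1/u.$$

*Proof.* We build a martingale difference sequence of each finite length $n$, and concatenate independent blocks. Longer blocks are made responsible for larger extremes.

**Step 1: finite words.** For a nonzero word $\xi\in(\mathbb R^p)^n$, let $\tau$ be the time of its first nonzero letter, and write $y_t=\xi_{t,1}$. By homogeneity, the projection of $\nu$ on nonzero words of length $n$ is the image of $r^{-2}dr\,Q_n^0(d\xi)$ under $(r,\xi)\mapsto r\xi$. Here $Q_n^0$ is finite, is carried by $|\xi_\tau|=1$, and integrates $|\xi|$.

Form $Q_n$ by adding mass $1/n$ at each of the $2n$ words whose only nonzero entry is $y_t=\pm1$ for some $t$. On $\{\tau<t\}$, let $\mathbb E_t$ denote conditional expectation under $Q_n$ given $\xi_1,\dots,\xi_{t-1}$.

Conditioning on a finite nonzero past averages the conditional laws given the whole past, and the added words vanish after time $\tau$. Hence, on $\{\tau<t\}$:

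- in case (i), $\mathbb E_t\varphi(y_t)=0$;
- in case (ii), $y_t$ has the same sign restriction as $\Theta$;
- in case (iii), $y_t$ is positive and negative with conditional probabilities at most $q$ and $1-q$.

In case (iv), note that $\mathbb E_Q\max(M_1^+,M_1^-)$ is the supremum of $\nu\{x\in C,y>1\}+\nu\{x\in C',y<-1\}$ over disjoint cones $C,C'$ of nonzero pasts. Restricting to cones that depend on a finite past gives
$$\int_{\tau<t}\max(\mathbb E_ty_t^+,\mathbb E_ty_t^-)\,dQ_n\le1.$$
For $\epsilon=\pm1$, put $m_t=\mathbb E_ty_t$ and $U_t^\epsilon=\int_{\tau=t}(\epsilon y_t)^+dQ_n$. Since $\int(\epsilon y_t)^+dQ_n=1+1/n$, subtracting $\int_{\tau<t}(\epsilon y_t)^+dQ_n$ from the last inequality gives
$$\int_{\tau<t}(-\epsilon m_t)^+dQ_n\le U_t^\epsilon-\frac1n\le\frac{n}{n+1}U_t^\epsilon.\tag{A.7}$$

**Step 2: one block.** For a sequence $1\le\ell_1<\ell_2<\cdots\to\infty$ to be chosen, set
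$$w_n(r)=\frac{\operatorname{Leb}\big([\ell_n,\ell_{n+1})\cap[0,\log r)\big)}{\log r}\quad(r>1),\qquad w_n(r)=0\quad(r\le1).$$
Then $w_n(r)\log r$ is nondecreasing, and $|w_n(rv)-w_n(r)|\le|\log v|/\ell_n$. As $r\to\infty$, each $w_n(r)\to0$ and $\sum_nw_n(r)\to1$. Let
$$\mu_n(dr,d\xi)=2^nw_n(r)r^{-2}dr\,Q_n(d\xi).$$

We define outputs $\mathbf Z_1',\dots,\mathbf Z_n'$ by a chain that starts *idle*. It may become *active* with a label $(r,\xi)$, and may later become *dead*. A dead chain outputs zero. A label is adopted at its time $\tau$, with output $r\xi_\tau$. By time $t$, only $r$ and $\xi_1,\dots,\xi_t$ are revealed.

At a time $t>\tau$, an active chain chooses among three moves, with probabilities proportional to $1$, $a_t$ and $b_t$.

1. *Continue.* Output $r\xi_t$. In case (iii), if $y_t=0$, replace the first coordinate by $\pm\sqrt r$. Choose the sign randomly, so that this coordinate is positive with overall conditional probability $q$.

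2. *Jump.* This move is used only in case (iv), when $m_t\ne0$. Put $\epsilon=-\operatorname{sign}m_t$ and $r'=re^{\sqrt{\log r}}$. Adopt a new label $(r',\xi')$, with $\xi'$ weighted by the measure
$$\frac{g(r)|m_t|}{g(r')U_t^\epsilon}\,\mathbf 1\{\tau(\xi')=t,\ \epsilon y_t'>0\}\,Q_n(d\xi').$$
The weight $a_t$ is the total mass of this measure, and is zero when the move is not used.

3. *Stop.* Let $d_t$ be the weighted conditional expectation of $g(Z_{t,1}')$ contributed by the first two moves. Output $(-\operatorname{sign}(d_t)\,r,0,\dots,0)$ and become dead. The weight is $b_t=|d_t|/|g(-\operatorname{sign}(d_t)\,r)|$, with $b_t=0$ if $d_t=0$.

The conditional mean of $g(Z_{t,1}')$ is then exactly zero. The weights depend only on $r$ and $\xi_1,\dots,\xi_{t-1}$.

As $r\to\infty$, both $a_t$ and $b_t$ tend to zero in $Q_n$-measure. In case (i), dominated convergence along subsequences gives $d_t=o(G(r))$. In case (ii), $d_t$ is bounded and its sign is opposite to the unbounded side of $g$. In case (iii), $d_t\to q(1-q)-(1-q)q=0$. In case (iv), $g(rv)/g(r)\to v$, with absolute value at most $\max(1,|v|)$. The first two moves then contribute $g(r)(m_t+o(1))$ and $-g(r)(m_t+o(1))$, and $a_t\to0$ because $g(r)/g(r')\to0$.

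We arrange, by induction on $t$, that labels are adopted at time $t$ with total intensity $\mu_n|_{\{\tau=t\}}$. Given this for earlier times, the law of the label held before time $t$ is dominated by $\mu_n$. By (A.7), the intensity of jumps at time $t$ then has density, relative to $\mu_n|_{\{\tau=t\}}$, at most
$$\frac n{n+1}\cdot\frac{w_n(r)g(r)r^{-2}\,dr}{w_n(r')g(r')r'^{-2}\,dr'}\le\frac n{n+1}\cdot\frac{\log r'}{\log r}\cdot\frac{\log^2(e^3+r')}{\log^2(e^3+r)}.$$
This is below one when $\ell_n$ is large. The idle chain supplies the remaining intensity. Otherwise it stays idle and outputs a constant $(z_t,0,\dots,0)$, chosen to make its conditional mean of $g$ zero.

For large $\ell_n$, the mass of $\mu_n$ is at most $1/2$ and $\int G(r)\,d\mu_n\le\frac12\min|g(\pm1)|$. The idle moves are then well defined, with $|z_t|\le1$. At adoption, the density of a label relative to $\mu_n$ depends only on $r$ and $\xi_\tau$. Its unrevealed letters therefore keep their conditional $Q_n$-law, as was used above. Thus $g(Z'_{t,1})$ is a martingale difference sequence within the block.

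**Step 3: the tail measure.** Let $\pi(r,\xi)=1-\prod_{t>\tau}(1+a_t+b_t)^{-1}$ be the probability that a label is abandoned. It tends to zero in $Q_n$-measure as $r\to\infty$. Let $\mathbf Z^*=r\xi$ if a label $(r,\xi)$ is held at the end of the block, and let $\mathbf Z^*=0$ otherwise. On nonzero words, the law of $\mathbf Z^*$ is the image of $(1-\pi)\mu_n$.

For $s\ge1$, put
$$\mathcal E_n(s)=\iint_{v|\xi|>1}\big\{w_n(sv)\pi(sv,\xi)+|w_n(sv)-w_n(s)|\big\}v^{-2}dv\,dQ_n+s\iint_{r>s^2}w_n(r)r^{-2}dr\,dQ_n .$$
Since $\int|\xi|\,dQ_n<\infty$, dominated convergence shows that $\sup_s\mathcal E_n(s)\to0$ as $\ell_n\to\infty$, uniformly in $\ell_{n+1}$. Choose the $\ell_n$ so that Step 2 applies and $\mathcal E_n\le2^{-n}$. Each $\mathcal E_n(s)$ also tends to zero as $s\to\infty$, so $\sum_n\mathcal E_n(s)\to0$.

The event $|\mathbf Z'-\mathbf Z^*|>s$ requires an abandoned label with $r|\xi|>s$, or a label with $\sqrt r>s$. Therefore
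$$2^{-n}s\,\mathbb P\{|\mathbf Z'-\mathbf Z^*|>s\}\le\mathcal E_n(s).$$
Let $f$ be a measurable function of $m$ letters that vanishes on the unit ball, with $|f|\le1$. For any window $I$ of length $m$ in the block,
$$\Big|2^{-n}s\,\mathbb Ef(\mathbf Z_I^*/s)-w_n(s)\int f\,d\nu\Big|\le\mathcal E_n(s)+2m\,w_n(s)/n .$$

If $f$ is Lipschitz and $0<\eta<1/2$, replacing $\mathbf Z^*$ by $\mathbf Z'$ changes the left side by at most
$$2\mathcal E_n(\eta s)/\eta+C_f\,\eta\,\{\mathcal E_n(s/2)+w_n(s/2)\}.$$
Sum over $n$, using $\sum_nw_n(s)/n\to0$. Letting $s\to\infty$ and then $\eta\to0$ gives
$$\sum_{n\ge m}\max_I\Big|2^{-n}s\,\mathbb Ef(\mathbf Z_I'/s)-w_n(s)\int f\,d\nu\Big|\to0.\tag{A.8}$$

Concatenate independent blocks, taking length $n$ with probability proportional to $2^{-n}/n$. The stationary version is regenerative, and hence ergodic. A given time occupies each position of a block of length $n$ with probability $2^{-n}/n$.

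By (A.8), windows lying inside a block contribute $\int f\,d\nu+o(1)$ to $s\,\mathbb Ef(\mathbf Z_1'/s,\dots,\mathbf Z_m'/s)$. A window crossing a boundary contributes only if it contains a letter larger than $s$ within distance $m$ of the end of a block. By (A.8) for single letters, the total contribution of these windows is $O(\sum_nw_n(s/2)/n)+o(1)$, which tends to zero. By rescaling, the convergence extends to all bounded Lipschitz $f$ vanishing near the origin. Hence $\mathbf Z'$ satisfies the limit in Definition 2.2.

**Step 4: continuous margins.** The sequence $g(Z_{t,1}')$ is integrable. It is a martingale difference sequence for the filtration containing the block boundaries and the revealed history. Since $r$ has an absolutely continuous intensity, the atoms of $Z'_{t,1}$ lie in $[-1,1]$.

Let $R_t$ be $g(Z_{t,1}')$ plus, when $|Z_{t,1}'|\le1$, an independent centred uniform variable that keeps the value inside $(g(-2),g(2))$. Let $\mathbf S_t$ be the other coordinates plus independent bounded uniform noise. This is an ergodic efficient market. As $\mathbb P\{\pm Z_{t,i}'>u\}\sim1/u$, its ranks satisfy $Z_{t,i}=Z_{t,i}'+o(|Z_{t,i}'|)+O(1)$. It therefore has tail measure $\nu$ and the stated margins. ∎

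### A.4 Proof of Theorem 3.1(c)

By Proposition A.1, it suffices to find a function $g$ that meets its conditions, satisfies (1), and is not regularly varying in at least one tail. Below, $v>0$ and $\varepsilon>0$ is small enough to make $g$ increasing.

If $\Theta\ge0$ a.e., use case (ii) with $g(v)=v/(1+v)$ and $g(-v)=-v^\gamma(1+\varepsilon\cos\log v)$. The case $\Theta\le0$ is symmetric. Otherwise, $M_\gamma^+=cM_\gamma^-$ with $c\in(0,\infty)$, and there are two possibilities.

Suppose first that $z\neq\gamma$ is a root with real part $\gamma$. Then $aM_z^+=bM_z^-$ for some $(a,b)\ne(0,0)$. Put
$$g(v)=v^\gamma+\varepsilon\operatorname{Re}(av^z),\qquad g(-v)=-cv^\gamma-\varepsilon\operatorname{Re}(bv^z).$$
We have $\mathbb E_Q[g(r\Theta)\mid W]=0$ for all $r$, and the limits of $g_r$ are rescalings of $g$. Case (i) applies, and at least one tail oscillates.

Suppose instead that $\gamma$ has order at least three. Put $c(z)=m^+(z)/m^-(z)$, and let $c,c',c''$ be its value and derivatives at $\gamma$. Then $M_z^+-c(z)M_z^-$ vanishes to third order at $\gamma$. Differentiating $(v^z,-c(z)v^z)$ up to twice in $z$ shows that, for every polynomial $P$ of degree at most two,
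$$\varphi(e^t)=e^{\gamma t}P(t),\qquad\varphi(-e^t)=-e^{\gamma t}\big(cP+c'P'+\tfrac12c''P''\big)(t)\tag{A.9}$$
satisfies $\mathbb E_Q[\varphi(r\Theta)\mid W]=0$.

For $t\ge1$, define $g(\pm e^t)$ by (A.9) with $P$ replaced by
$$\omega(t)=K+t^2\sin^2(\log t).$$
The ratios $\omega'/\omega$, $\omega''/\omega$ and $\omega'''/\omega$ are $O(K^{-1/2})$, uniformly in $t$. For large $K$, the function $g$ is therefore increasing and satisfies the bounds in case (i). Extend it continuously and strictly increasingly to $[-e,e]$, with $g(0)=0$.

Since $\omega'''(t)\to0$, Taylor's formula shows that all limits of $g_r$ have the form (A.9). So case (i) applies. Also $K\le\omega(t)\le K+t^2$, which gives (1). Along $t_j=e^{j\pi}$, however,
$$g(e^{t_j}v)/g(e^{t_j})\to v^\gamma\big(1+K^{-1}\log^2v\big).$$
The upper tail is thus not regularly varying. ∎

### A.5 Proof of Theorem 3.2 and Corollary 3.2

*Sufficiency.* Let $\gamma\in\Gamma$, and apply Proposition A.1 as follows. If $\gamma=1$, use case (iv). If $\gamma<1$ and $\Theta\ge0$ a.e., use case (ii) with $g(v)=v/(1+v)$ and $g(-v)=-v^\gamma\log(1+v)$, and argue symmetrically if $\Theta\le0$. Otherwise, use case (iii) if $\gamma=0$. For $0<\gamma<1$, use case (i) with $g(v)=v^\gamma$ and $g(-v)=-cv^\gamma$, where $M_\gamma^+=cM_\gamma^-$.

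*Necessity for $0<\gamma<1$.* This is immediate if $\nu$ is degenerate, and is Theorem 3.1(a) otherwise.

*Necessity for $\gamma=0$.* By (1), $G(u)u^{-1/n}\to0$ for each $n$. Choose a near-maximizer $s_n$ of this function on $[n,\infty)$, so that
$$G(s_nv)\le(1+1/n)v^{1/n}G(s_n),\qquad v\ge1.$$
Pass to a subsequence on which $g_{s_n}(1)\to1-q$, for some $q\in[0,1]$. By monotonicity, $g_{s_n}(v)\to1-q$ and $g_{s_n}(-v)\to-q$ for all $v\ge1$. Also $g_{s_n}\ge-q+o(1)$ on $[-1,1]$.

Let $H\ge0$ be bounded and continuous, and vanish near the origin. Efficiency, (2) and (A.3) give
$$0\ge(1-q)\int_{y>1}H\,d\nu-q\int_{y\le1}H\,d\nu .$$
Hence $Q\{r\Theta>1\mid W\}\le q$ for a.e. $r$. Letting $r\to\infty$ gives $M_0^+\le q$. Symmetrically, $M_0^-\le1-q$, so $0\in\Gamma$.

*Necessity for $\gamma=1$.* Suppose that $1\notin\Gamma$, and apply Lemma A.3 to $H(x)=k(\|x\|)h_1(x/\|x\|)$. Split $g(Y)$ into its value at $Y$ clipped to $[-Ks,Ks]$ and the two remaining tail integrals against $dg$. Since $\mathbb E|H(X/s)|\le C/s$, efficiency gives, for a.e. large $s$,
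$$0=\mathbb E[H(X/s)g(Y)]\ge-\frac{C\,G(Ks)}s+\delta\int_{Ks}^\infty\frac{dG(u)}u .$$
Put $T(s)=\int_s^\infty G(u)u^{-2}du$. Integration by parts gives, for a.e. large $s$,
$$T(s)\le C'G(s)/s=-C'sT'(s).$$
Thus $G(s)/s\le T(s)=O(s^{-1/C'})$, and (1) gives $\gamma<1$. ∎

For Corollary 3.2, suppose that $\Gamma$ consists of rigid roots. Theorem 3.2 places $1/\alpha$ among them, and Theorem 3.1(b) applies. Conversely, an endpoint in $\Gamma$ gives an efficient market with $\alpha\in\{1,\infty\}$, and a root that is not rigid gives the market of Theorem 3.1(c). ∎

### A.6 Proof of Theorem 3.3

An efficient market violates (5), so the alternatives exclude each other. By Theorem 3.2, it remains to construct an ordinal arbitrage when $\Gamma=\emptyset$. The idea is to trade against a different exponent at each scale, moving slowly from $0$ to $1$.

**Step 1: a rule for each exponent.** Take $\kappa$ and $h_1$ from Lemma A.3. For bounded $h$, define
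$$\rho_+(h)=\mathbb E_Q[h^+;\Theta>0]-\mathbb E_Q[h^-;\Theta\ge0],\qquad\rho_-(h)=\mathbb E_Q[h^-;\Theta<0]-\mathbb E_Q[h^+;\Theta\le0].$$
Since $0\notin\Gamma$, for some $q$ the disjoint sets $A=\{M_0^+>q\}$ and $B=\{M_0^->1-q\}$ have positive measure. Both $\rho_\pm$ are positive at $\mathbf 1_A/Q(A)-\mathbf 1_B/Q(B)$. Approximating and rescaling gives a continuous $h_0$, with values in $[-\kappa,1-\kappa]$, such that
$$\pm\mathbb E_Q[h_0M_0^\pm]\ge\rho_\pm(h_0)>0.$$

For each $\beta\in(0,1)$, linear independence gives a continuous $h$, with values in the same interval, such that $\pm\mathbb E_Q[hM_\beta^\pm]>0$. These inequalities are open in $\beta$ and convex in $h$. A Lipschitz partition of unity on $[0,1]$ therefore gives a family $h_\beta$ joining $h_0$ to $h_1$. It is Lipschitz in $\beta$ for the supremum norm, takes values in $[-\kappa,1-\kappa]$, and satisfies, for some $\delta>0$,
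$$\pm\mathbb E_Q[h_\beta M_\beta^\pm]\ge2\delta,\qquad0\le\beta\le1 .$$

**Step 2: the strategy.** For $N>0$ and $0<\eta<1/2$, put
$$\beta(r)=\min\{1,(\log r)^+/N\},\qquad b(r)=\exp\Big(-\int_0^r\beta(t)\frac{dt}t\Big).$$
For $r=\|x\|$, define
$$H(x)=k(r/\eta)\,e^{-N/2}\,r\,b(r)\,h_{\beta(r)}(x/r).$$
The factor $e^{-N/2}rb(r)$ is nondecreasing and equals one for $r\ge e^N$. Thus $H$ is continuous, vanishes near the origin, and satisfies the hypotheses of Lemma A.3.

We choose $N$ and $\eta$ so that
$$\pm\int_{\pm y>v}H\,d\nu>0\quad\text{for all }v>0,\tag{A.10}$$
$$\int_{y>0}H^+d\nu>\int_{y\ge0}H^-d\nu,\qquad\int_{y<0}H^-d\nu>\int_{y\le0}H^+d\nu.\tag{A.11}$$
We treat gains; losses are symmetric.

Fix $\theta>0$. As $N\to\infty$, uniformly in $v>0$ and on the sphere,
$$\frac{b(v/\theta)}{b(v)}h_{\beta(v/\theta)}-\theta^{\beta(v)}h_{\beta(v)}\to0 .$$
This difference is bounded by $2\max(1,\theta)$. By dominated convergence, we can fix $N$ so that
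$$\mathbb E_Q[b(v/\Theta)h_{\beta(v/\Theta)};\Theta>0]\ge\delta\,b(v)\quad\text{for all }v>0.$$
Since $b(v)\ge\min(1,1/v)$, a change of variables gives
$$\int_0^\infty b(r)\,\mathbb E_Q[h_{\beta(r)};r\Theta>v]\frac{dr}r\ge\delta\int_v^\infty b(t)\frac{dt}t\ge\delta\min(1,1/v).$$

By (3), inserting the factor $k(r/\eta)$ on the left gives $e^{N/2}\int_{y>v}H\,d\nu$. The insertion changes the integral by at most
$$\int_0^{2\eta}Q\{r\Theta>v\}\frac{dr}r\le\frac{2\eta}v.$$
For $2\eta<\delta$, this proves (A.10) when $v>2\eta/\delta$.

Now let $v\le2\eta/\delta$. There is a constant $L\ge2$, independent of $\eta$ and $v$, such that $\mathbb E_Q[h_0;r\Theta>v]\ge\delta$ whenever $r\ge L\eta$. The range $L\eta\le r\le1$ therefore contributes at least $\delta\log(1/(L\eta))$. The ranges $\eta\le r\le L\eta$ and $r\ge1$ contribute amounts bounded independently of $\eta$ and $v$. So (A.10) holds for all $v$ when $\eta$ is small.

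Likewise, the differences in (A.11) equal $e^{-N/2}\{\rho_\pm(h_0)\log(1/\eta)+O(1)\}$, and are positive for small $\eta$. Fix such an $\eta$. The function $H$ depends only on $\nu$.

**Step 3: from the limit to the market.** Write $H_s=H(X/s)$. By (A.11), there is an $\varepsilon>0$ with $\int_{y>\varepsilon}H^+d\nu>\int_{y\ge-\varepsilon}H^-d\nu$, and with the corresponding inequality for losses. By (2), for large $s$ and all $|u|\le\varepsilon s$,
$$\mathbb E[H_s;Y>u]\ge\mathbb E[H_s^+;Y>\varepsilon s]-\mathbb E[H_s^-;Y\ge-\varepsilon s]>0 .$$
Similarly, $\mathbb E[H_s;Y\le u]<0$. These two inequalities imply (5) in this range.

Let $K$ be as in Lemma A.3. The functions $v\mapsto s\,\mathbb E[H_s^\pm;Y>sv]$ are monotone and have continuous limits, so they converge uniformly on $[\varepsilon,K]$. Combining (A.10) with Lemma A.3, we find a $\delta'>0$ such that, for large $s$,
$$\mathbb E[H_s;Y>u]\ge\delta'/u,\qquad u\ge\varepsilon s .$$
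Since $|\mathbb EH_s|\,\mathbb P\{Y>u\}\le C/(su)$, inequality (5) holds for all $u\ge\varepsilon s$ once $s$ is large. The range $u\le-\varepsilon s$ is symmetric. All these bounds involve only the rank process, so $H$ is an ordinal arbitrage. ∎

## References

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Processes and their Applications*, 119:1055–1080.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bingham, N. H. and Inoue, A. (2000). Tauberian and Mercerian theorems for systems of kernels. *Journal of Mathematical Analysis and Applications*, 252:177–197.

Carleman, T. (1944). *L'intégrale de Fourier et questions qui s'y rattachent*. Almqvist & Wiksell.

Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. *Quantitative Finance*, 1:223–236.

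Dalang, R. C., Morton, A., and Willinger, W. (1990). Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastics Reports*, 29:185–201.

Das, B. and Liu, X. (2026). Measuring extreme tail association. arXiv:2603.13614.

Dombry, C., Hashorva, E., and Soulier, P. (2018). Tail measure and spectral tail process of regularly varying time series. *Annals of Applied Probability*, 28:3884–3921.

Drasin, D. and Shea, D. F. (1972). Pólya peaks and the oscillation of positive functions. *Proceedings of the American Mathematical Society*, 34:403–411.

Drasin, D. and Shea, D. F. (1976). Convolution inequalities, regular variation and exceptional sets. *Journal d'Analyse Mathématique*, 29:232–293.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Einsiedler, M., Mouat, R., and Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik*, 140:267–283.

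Fama, E. F. (1970). Efficient capital markets: a review of theory and empirical work. *Journal of Finance*, 25:383–417.

Garcin, M. and Nicolas, M. L. D. (2026). Directional dependence of extreme events. arXiv:2604.03215.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1:126–166.

Hult, H. and Lindskog, F. (2006). Regular variation for measures on metric spaces. *Publications de l'Institut Mathématique*, 80:121–140.

Janssen, A. (2019). Spectral tail processes and max-stable approximations of multivariate regularly varying time series. *Stochastic Processes and their Applications*, 129:1993–2009.

Jiang, J., Richards, J., Huser, R., and Bolin, D. (2024). The Efficient Tail Hypothesis: an extreme value perspective on market efficiency. arXiv:2408.06661.

Jordan, G. S. (1974). Regularly varying functions and convolutions with real kernels. *Transactions of the American Mathematical Society*, 194:177–194.

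Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248.

Krasker, W. S. (1980). The "peso problem" in testing the efficiency of forward exchange markets. *Journal of Monetary Economics*, 6:269–276.

Kulik, R. and Soulier, P. (2020). *Heavy-Tailed Time Series*. Springer.

Lux, T. and Sornette, D. (2002). On rational bubbles and fat tails. *Journal of Money, Credit and Banking*, 34:589–610.

McLennan, A. (2002). Ordinal efficiency and the polyhedral separating hyperplane theorem. *Journal of Economic Theory*, 105:435–449.

Wright, R. (1987). Expectation dependence of random variables, with an application in portfolio theory. *Theory and Decision*, 22:111–124.
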